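\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pos}{\operatorname{pos}}

\title{The order of the pairwise distances determines almost all splits of a binary phylogenetic tree with smoothly distributed random edge lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kalaghatgi and Lengauer (2017) proved that a vertex-ranked minimum spanning tree (MST) of tree-additive distances is a contraction of the phylogenetic tree. An MST depends only on the order of the distances, and we ask how much of the tree this order determines. Let $T$ be any binary tree with $n$ leaves. Take its edge lengths from a fixed positive interval and perturb them by independent Gaussians whose standard deviation $\sigma$ is at most a small constant times $1/\sqrt{\log n}$. We prove that, with high probability, every tree whose distances have the same order contains all but $\Ot(1/\sigma)$ of the splits of $T$. We give a polynomial time algorithm that sees only the exact order, never reports a false split, and with high probability finds all but $\Ot(1/\sigma^{3})$ splits. For independent lognormal edge lengths both bounds are $n^{o(1)}$. For independent uniform or exponential lengths they are $\Ot(\sqrt n)$ and $\Ot(n^{3/4})$. Examples show that the exponents in $\Ot(1/\sigma)$ and, for uniform lengths, in $\Ot(\sqrt n)$ are optimal, and that the exponent $3$ cannot be lowered below $2$ by any algorithm that never reports a false split.
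\end{abstract}

\section{Introduction}
Distance-based phylogenetics rests on the fact that a tree is determined by its additive distances (Buneman, 1971). These distances are not observed. What is observed is a dissimilarity, such as the fraction of sites at which two sequences differ, whose expectation increases with distance. A substitution model is used to invert this relationship, and the answer depends on the model. Steel (2009) showed that two different trees can produce identical pairwise comparisons even if the only unknown is the shape of a gamma distribution of rates. Mossel and Roch (2013) overcame unknown rate variation on large trees by clustering the sites of the alignment, which takes more than pairwise data.

The order of the distances is unaffected by any increasing distortion. It is also all that Kruskal's algorithm needs in order to build a minimum spanning tree (MST). Choi et al.\ (2011) related the MST to the phylogenetic tree, and Kalaghatgi and Lengauer (2017) showed that the MST is a contraction of that tree whenever ties are broken by vertex ranks. The splits of such an MST are therefore valid whatever the distortion is. To find the other splits, both papers return to the numerical distances. We ask to what extent this is necessary.

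Trees have been inferred from ordinal data before. Kannan and Warnow (1995) studied comparisons within triples of taxa. Kearney et al.\ (1999) proved that, among trees with unit edge lengths, the order determines the tree. For weighted trees they introduced the midpath tree, whose splits are read off comparisons of two distances with a common endpoint; see also Moulton and Spillner (2019). Shah and Farach-Colton (2006) proved that finding a weighted tree with a prescribed order is NP-hard. For points that become dense in a Euclidean domain, the order determines the configuration in the limit (Kleindessner and von Luxburg, 2014), but the leaves of a tree do not become dense in the tree. We know of no earlier theorem that leaves only $o(n)$ splits open for weighted trees of arbitrary topology without a molecular clock.

We prove such theorems for every binary topology, provided that the edge lengths are independent and their distributions are stable under small shifts (Definition~\ref{def:smooth}). This is a smoothed analysis in the sense of Spielman and Teng (2004). Theorem~\ref{thm:rigid} bounds the number of true splits that any tree with the same order can lack. Theorem~\ref{thm:algo} gives a polynomial time algorithm that reports only splits common to all such trees. For the three models specified in Section~\ref{sec:terms}, the following bounds hold with probability $1-O(1/n)$.

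\begin{center}
\begin{tabular}{lcc}
\hline
Edge lengths & Splits lacking from any one & Splits missed by\\
 & tree with the same order & the algorithm\\
\hline
Gaussian perturbation of size $\sigma$ & $\Ot(\sigma^{-1})$ & $\Ot(\sigma^{-3})$\\
Lognormal relaxed clock & $e^{O(\sqrt{\log n})}$ & $e^{O(\sqrt{\log n})}$\\
Uniform or exponential & $\Ot(n^{1/2})$ & $\Ot(n^{3/4})$\\
\hline
\end{tabular}
\end{center}

Thus, after a Gaussian perturbation of size $1/\log n$, the sorted list of pairs yields all but polylogarithmically many of the $n-3$ splits. The distortion may be any strictly increasing function, and it may be chosen after the edge lengths have been drawn.

Theorem~\ref{thm:lower} shows that exact recovery is impossible in general, and that the exponents in $\sigma^{-1}$ and $n^{1/2}$ are optimal. In one of its examples the MST and all comparisons within triples leave half of the splits open. The additional information comes from comparing quartets in different parts of the tree.

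\section{Terminology}\label{sec:terms}
Let $X$ be a set of $n$ taxa. A phylogenetic tree on $X$ has strictly positive edge lengths, and its labeled vertices are the elements of $X$. Its other vertices are hidden and have degree at least three. Deleting an edge partitions $X$ into two sides. We call this partition a \emph{split} if each side has at least two taxa. Throughout, $T$ is a binary tree with leaf set $X$ and distances $d_{xy}$, so its splits correspond to its $n-3$ internal edges. Logarithms are natural unless a base is shown, $\Ot$ hides powers of $\log n$, and $n$ is assumed to be sufficiently large.

A phylogenetic tree $T'$ with distances $d'$ is \emph{order-equivalent} to $T$ if
\[
d_{xy}<d_{uv}\iff d'_{xy}<d'_{uv}\qquad\text{for all }x\ne y,\ u\neq v.
\]
The tree $T'$ may have arbitrary edge lengths, polytomies and labeled internal vertices. A split of $T$ is \emph{determined} if it belongs to every order-equivalent tree.

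A \emph{quartet} is a tuple $Q=(u,x,y,v)$ of distinct taxa. Its \emph{profile} is
\[
\pi(Q)=(d_{ux},\,d_{yv},\,d_{uy},\,d_{xv},\,d_{uv},\,d_{xy})\in\mathbb R^6 .
\]
Given a tree $T'$, put
\[
D_1(Q)=d'_{uy}+d'_{xv}-d'_{ux}-d'_{yv},\qquad D_2(Q)=d'_{uv}+d'_{xy}-d'_{ux}-d'_{yv}.
\]
The four-point condition (Buneman, 1971) says that the two largest of the three sums occurring here are equal. Hence
\begin{equation}\label{eq:four}
\text{either}\quad D_1(Q)=D_2(Q)>0\qquad\text{or}\qquad\max\{D_1(Q),D_2(Q)\}=0 .
\end{equation}
In the first case we say that $T'$ \emph{displays} $Q$.

\begin{definition}\label{def:smooth}
Let $0<f,\eps\le g$ and $\beta\ge0$. The edge lengths $\ell_e$ of $T$ are \emph{$(f,g,\eps,\beta)$-smooth} if they are independent positive random variables such that, for every edge $e$, we have $\Pr[\ell_e\ge f]\ge 1/2$, $\Pr[\ell_e>g]\le n^{-2}$, and
\begin{equation}\label{eq:shift}
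\Pr[\ell_e+t\in A]\le 2\Pr[\ell_e\in A]+\beta\qquad\text{for all Borel sets $A$ and all }|t|\le\eps .
\end{equation}
\end{definition}

The distributions may differ from edge to edge. For a density $p$, condition \eqref{eq:shift} holds if, for all $x$ outside a set of probability $\beta$, we have $p(x)\le 2p(x+t)$ whenever $|t|\le\eps$. It also holds with $\beta=\eps V$ if $p$ has total variation $V$. In the following models $0<a_0\le a_1$ are constants, the numbers $\mu_e\in[a_0,a_1]$ are arbitrary, and the $Z_e$ are independent standard Gaussians.

\begin{enumerate}[(a)]
\item \emph{Gaussian perturbation.} Let $\ell_e=|\mu_e+\sigma Z_e|$ with $0<\sigma\le a_0/(4\sqrt{\log n})$. Take $f=a_0$, $g=a_0+a_1$, $\eps=\sigma/(5\sqrt{\log n})$ and $\beta=1/n$. Indeed, the ratio of the Gaussian densities is below $2$ when $|Z_e|\le2\sqrt{\log n}$, and the absolute value matters with probability at most $n^{-8}$.
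\item \emph{Lognormal relaxed clock} (Drummond et al., 2006). Let $\ell_e=\mu_e\exp(\sigma Z_e)$ with $\sigma>0$ fixed. On the range $|Z_e|\le4\sqrt{\log n}$ the length, its inverse, and the derivative of the log-density are bounded by $e^{O(\sqrt{\log n})}$. We may take $f=a_0$, $\beta=1/n$, and both $g$ and $1/\eps$ of size $e^{O(\sqrt{\log n})}$.
\item \emph{Uniform or exponential lengths.} Let each $\ell_e$ be uniform on a subinterval of $[0,a_1]$ of width at least $a_0$, or exponential with mean $\mu_e$. Take $f=a_0/2$, $g=2a_1\log n$, any $\eps\le g$, and $\beta=2\eps/a_0$.
\end{enumerate}
The table in the introduction follows by inserting these values in Theorems~\ref{thm:rigid} and~\ref{thm:algo}. In model (c) we use $\eps=n^{-1/2}$ and $\eps=n^{-1/4}$, respectively.

\section{Localizing splits with a minimum spanning tree}\label{sec:mst}
We first show that a split can be tested on quartets of small diameter. Short quartets go back to Erd\H{o}s et al.\ (1999), and local splits are extended along short edges by Mossel (2007) and Daskalakis et al.\ (2011). The version below uses comparisons only, so it holds in all order-equivalent trees at once.

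Fix an MST $M$ of the distances on $X$. For distinct taxa $u,v$, let $\omega$ be the maximum of $d_{uv}$ and the weights of the edges of $M$. Call a taxon $z$ \emph{near} if $\min\{d_{zu},d_{zv}\}\le\omega$. If $z$ is near, put $\alpha(z)=z$. Otherwise follow $M$ from $z$ towards $u$, and let $\alpha(z)$ be the last taxon before the first near one. The map $\alpha=\alpha_{uv}$ can be computed from the order. Only $u$ is mapped to $u$, and only $v$ is mapped to $v$.

Let $A|B$ be a partition of $X$ with $u\in A$, $v\in B$ and $|A|,|B|\ge2$. Its \emph{tests} with respect to $(u,v)$ are the tuples $(u,\alpha(x),\alpha(y),v)$ with $x\in A\setminus\{u\}$ and $y\in B\setminus\{v\}$.

\begin{lemma}\label{lem:mst}
Let $T'$ be order-equivalent to $T$.
\begin{enumerate}[(i)]
\item $A|B$ is a split of $T'$ if and only if all its tests are quartets displayed by $T'$. In this case $\alpha(A)\subseteq A$ and $\alpha(B)\subseteq B$.
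\item Any two taxa of a test are at distance at most $5\omega$ in $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$. Put $\pos(z)=d'_{uz}-d'_{vz}$. This is twice the distance from $u$ to the point at which $z$ attaches to the $u$--$v$ path of $T'$, minus $d'_{uv}$. It is minimal at $u$ and maximal at $v$. Hence $A|B$ is a split of $T'$ if and only if $\pos(x)<\pos(y)$ for all $x\in A\setminus\{u\}$ and $y\in B\setminus\{v\}$.

Let $\{x,y\}$ be an edge of $M$ with neither end near. Then $d_{uv}\le\omega<d_{ux}$ and $d_{xy}\le\omega<d_{vy}$, so $d'_{uv}+d'_{xy}<d'_{ux}+d'_{vy}$. The four-point condition gives $d'_{ux}+d'_{vy}=d'_{uy}+d'_{vx}$, that is, $\pos(x)=\pos(y)$. Consequently $\pos(\alpha(z))=\pos(z)$ for every $z$. Both assertions follow, because $D_1(u,x,y,v)=\pos(y)-\pos(x)$.

$(ii)$. Every $\alpha(z)$ is within distance $2\omega$ of $u$ or $v$, and $d_{uv}\le\omega$.
\end{proof}

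\section{Indeterminacy of the order}
Some splits are not determined, even if the edge lengths are random. In both examples below we slide branch points in a way that changes only short distances.

\begin{thm}\label{thm:lower}
\begin{enumerate}[(i)]
\item Let $n^{-1/2}\le\sigma\le 1/(300\sqrt{\log n})$ and $k=\lfloor 1/(300\sigma\sqrt{\log n})\rfloor$. There is an instance of model (a) with $\mu_e\in[1,5]$ in which, with probability $1-O(1/n)$, at least $k^2$ splits are not determined and some order-equivalent tree lacks at least $k$ splits.
\item For even $n$ there is an instance of model (c), with every length uniform on $[0,1]$ or on $[5,6]$, in which the largest number of splits lacking from an order-equivalent tree has expectation $\Omega(\sqrt n)$.
\end{enumerate}
\end{thm}

\begin{proof}
$(i)$. Put $\Delta=300\sigma\sqrt{\log n}$, so that $k\Delta\le1$ and $3k^2+2\le n$. Take a path whose ends are leaves. To distinct inner vertices of the path attach $n-2-3k^2$ single leaves and $k^2$ rooted triples $((x,x'),y)$, indexed by $1\le i,j\le k$. The edges of the path and the attaching edges have $\mu_e=5$. In triple $(i,j)$ the edges at $x$ and $x'$ have $\mu_e=1+i\Delta/2$, and the edge at $y$ has $\mu_e=4+j\Delta-i\Delta/2$. The middle edge, which lies above the cherry $\{x,x'\}$, has $\mu_e=1$. Write $m_{ij}$ for its length. With probability $1-O(1/n)$ we have $|\ell_e-\mu_e|\le\Delta/100$ for every $e$, and we assume this.

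Choose numbers $A_i\in[1-\Delta/4,1+\Delta/100]$ and $B_j\in[0,\Delta/8]$ with $A_i+B_j\le m_{ij}$. In triple $(i,j)$, lengthen the edges at $x,x'$ by $A_i$ and the attaching edge by $B_j$. Shorten the edge at $y$ by $B_j$ and the middle edge by $A_i+B_j$, contracting the latter if its length becomes zero. This adds $2A_i$ to $d_{xx'}$ and subtracts $2B_j$ from $d_{xy}$ and $d_{x'y}$. All other distances exceed $9$ and do not change.

The distances $d_{xx'}$ with a common index $i$ are translated together, from within $\Delta/50$ of $2+i\Delta$ into $4+i\Delta+[-0.52\Delta,0.04\Delta]$. The distances $d_{xy},d_{x'y}$ with a common index $j$ are translated together and stay in $6+j\Delta+[-0.28\Delta,0.03\Delta]$. These intervals are disjoint, and the order is preserved.

The choice $B_j=0$, $A_i=\min_jm_{ij}$ contracts at least $k$ middle edges. To contract the middle edge of a given triple $(i,j)$, take $A_i=m_{ij}-\Delta/8$ and $B_j=\Delta/8$, with $A_{i'}=1-\Delta/4$ and $B_{j'}=0$ for the other indices.

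$(ii)$. Take a path whose ends are leaves, with lengths uniform on $[5,6]$. To each of its $m=n/2-1$ inner vertices attach a cherry whose stem and two pendant edges are uniform on $[0,1]$. Let $p_i$ be the distance within cherry $i$, let $z_i$ be the length of its stem, and put $y_i=p_i+2z_i$. Almost surely there are no ties. By sliding the branch point along the stem we can replace $p_i$ by any $p_i'\in[p_i,y_i]$ without changing another distance. The choice $p_i'=y_i$ contracts the stem. We have $y_i\le4$, and all distances that are not within a cherry are at least $5$.

Put $q_i=\min\{y_j:p_j\ge p_i\}$ and $I=\{i:q_i=y_i\}$. Then $p_i<q_i\le y_i$, and $q_i$ is nondecreasing in $p_i$. Among the cherries with a given value of $q_i$, exactly the one with the largest $p_i$ belongs to $I$. Set $p_i'=q_i$ for $i\in I$, and $p_i'=q_i-\theta(q_i-p_i)$ otherwise. For small $\theta>0$ this preserves the order and removes $|I|$ splits.

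Condition on $p_i$ and on a value $z_i\le m^{-1/2}$. Another cherry $j$ can exclude $i$ from $I$ only if $z_j\le m^{-1/2}$ and $p_i<p_j\le p_i+2m^{-1/2}$, which has probability at most $2/m$. Thus $\mathbb E|I|\ge\sqrt m\,(1-2/m)^{m-1}=\Omega(\sqrt n)$.
\end{proof}

Without noise, the first construction works with $k=\lfloor\sqrt{(n-2)/3}\rfloor$ and $\Delta=1/k$, and about a third of the splits are not determined. Bounds on the edge lengths therefore cannot replace randomness. In the second construction, the choice $p_i'=y_i$ for all $i$ preserves the MST and every comparison within a triple of taxa. Those data leave $n/2-1$ splits open.

\section{Bounding the number of critical edges}\label{sec:critical}
From now on the edge lengths are $(f,g,\eps,\beta)$-smooth. We show that a constraint of low complexity which holds for all quartets can be nearly violated at only a few edges. Put
\[
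h=2+2\log_2n,\qquad R=5gh,\qquad H=8R/f+64\log n,\qquad J=H+4h=O\big((g/f)\log n\big).
\]

Root $T$ at an internal vertex. For every other vertex $z$, let $r(z)$ be the leaf reached from $z$ by always descending to the child with fewer leaves, with a fixed rule for ties. This takes at most $\log_2n$ steps. Let $z'$ be the sibling of $z$, where the three children of the root are assigned to each other cyclically. The path from $r(z)$ to $r(z')$ has at most $h$ edges.

For an internal edge $e$ with lower end $z$, put $u_e=r(z)$ and $v_e=r(z')$. The \emph{block} of $e$ consists of the pendant edge at $u_e$, the pendant edge at $v_e$, and $e$. An internal edge lies in one block, and a pendant edge lies in at most $h$ blocks.

A \emph{probe} of $e$ is a quartet $(u_e,x,y,v_e)$ such that $e$ separates $\{u_e,x\}$ from $\{y,v_e\}$ and the subtree spanned by the quartet has at most $H$ edges. This subtree contains the block of $e$ and shares an edge with at most $J$ blocks. Blocks and probes depend only on the topology. Adding $t(1,1,-3)$ to the lengths in the block of $e$ adds $ts$ to the profile of every probe of $e$, where
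\[
s=(1,1,-2,-2,-1,-3).
\]

\begin{lemma}\label{lem:probe}
With probability $1-O(1/n)$ the following holds for every internal edge $e$. Each test of the split of $e$ with respect to $(u_e,v_e)$ is a probe of $e$, and its profile lies in $[0,R]^6$.
\end{lemma}

\begin{proof}
With probability at least $1-2/n$ no edge is longer than $g$. The pairs $\{r(z),r(z')\}$ form a connected graph on $X$, by induction from the leaves. Hence every edge of $M$ has weight at most $gh$, and $\omega\le gh$ for each pair $(u_e,v_e)$. By Lemma~\ref{lem:mst}, the tests are separated by $e$ and have profiles in $[0,R]^6$.

Consider a path between two leaves with $m>H/2$ edges. By Hoeffding's inequality, at least $m/4$ of its edges have length at least $f$, except with probability $\exp(-m/8)\le n^{-4}$. The path is then longer than $R$. So, except with probability $n^{-2}$, every path of length at most $R$ between leaves has at most $H/2$ edges. The subtree of a test is the union of two such paths.
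\end{proof}

A set $U\subseteq\mathbb R^6$ is \emph{valid} if it contains the profile of every probe. An internal edge is \emph{$t$-critical} for $U$ if it has a probe $Q$ with $\pi(Q)+ts\notin U$.

\begin{lemma}\label{lem:critical}
Fix $0<t\le\eps/3$ and a finite family $\mathcal U$ of Borel subsets of $\mathbb R^6$. With probability at least $1-n^{-2}$, every valid $U\in\mathcal U$ has at most
\[
26\big(\beta n+J\log(n^2|\mathcal U|)\big)
\]
$t$-critical edges.
\end{lemma}

\begin{proof}
Fix $U\in\mathcal U$, and let $C$ be its number of $t$-critical edges. Independently of the lengths, put each internal edge into a set $S$ with probability $1/J$. Call a probe of $e\in S$ \emph{free} if its subtree shares no edge with the block of another member of $S$. Let $Z$ be the number of $e\in S$ that have a free probe $Q$ with $\pi(Q)+ts\notin U$.

First fix $S$, and let $S_0$ be the set of its members that have a free probe. Their blocks are disjoint. Condition on all lengths outside these blocks, and let $Y_e\in\mathbb R^3$ be the vector of lengths in the block of $e\in S_0$. The $Y_e$ are independent, and the profiles of the free probes of $e$ are affine functions of $Y_e$ alone. Let $I_e\subseteq\mathbb R^3$ be the set on which all these functions take values in $U$, and put $\tau=t(1,1,-3)$. If $U$ is valid, then $Y_e\in I_e$ for all $e\in S_0$. Moreover, $Z$ counts the $e\in S_0$ with $Y_e+\tau\notin I_e$.

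Applying \eqref{eq:shift} to one coordinate at a time gives
\[
\Pr[Y_e+\tau\notin I_e]\le8\Pr[Y_e\notin I_e]+7\beta .
\]
Therefore
\[
\mathbb E\Big[\mathbf 1\{Y_e\in I_e\}\,(9/8)^{\mathbf 1\{Y_e+\tau\notin I_e\}}\Big]
\le\Pr[Y_e\in I_e]+\tfrac18\Pr[Y_e+\tau\notin I_e]\le1+\beta .
\]
We multiply over $S_0$ and average over the other lengths and over $S$, which gives
\[
\mathbb E\big[\mathbf 1\{U\text{ valid}\}(9/8)^Z\big]\le\mathbb E(1+\beta)^{|S|}\le\exp(\beta n/J).
\]

Now fix the lengths instead, and choose for each critical edge a probe that makes it critical. The edge lies in $S$ and this probe is free with probability at least $J^{-1}(1-1/J)^{J-1}\ge1/(3J)$. So the conditional mean of $Z$ is at least $C/(3J)$. By Jensen's inequality,
\[
\mathbb E\big[\mathbf 1\{U\text{ valid}\}(9/8)^{C/(3J)}\big]\le\exp(\beta n/J).
\]
Since $3/\log(9/8)<26$, the lemma follows from Markov's inequality and a union bound over $\mathcal U$.
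\end{proof}

Both applications of this lemma use the box $\mathcal B=[0,R+\eps]^2\times[-\eps,R]^4$. It contains $\pi+ts$ whenever $\pi\in[0,R]^6$ and $0\le t\le\eps/3$. In both we may assume that $g/\eps\le n$, because otherwise the claimed bounds exceed the number of splits.

\section{Relating order-equivalent trees to the true tree}

\begin{thm}\label{thm:rigid}
Let $T$ be a binary tree with $n$ leaves and $(f,g,\eps,\beta)$-smooth edge lengths. With probability $1-O(1/n)$, every tree that is order-equivalent to $T$ contains all but
\[
O\Big(\beta n+\frac gf\cdot\frac g\eps\,\log^3n\Big)
\]
of the splits of $T$. The implied constants are absolute.
\end{thm}

\begin{proof}
Put $\gamma=\eps/3$, $x^-=\gamma\lfloor x/\gamma\rfloor$ and $x^+=x^-+\gamma$, so that $x^-\le x<x^+$. For a strictly increasing $\psi:\mathbb R\to\mathbb R$, let $U_\psi$ consist of all points outside $\mathcal B$ and all $\pi\in\mathcal B$ with
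\begin{equation}\label{eq:U}
\psi(\pi_1^-)+\psi(\pi_2^-)\le\max\{\psi(\pi_3^+)+\psi(\pi_4^+),\ \psi(\pi_5^+)+\psi(\pi_6^+)\}.
\end{equation}
Only the values of $\psi$ at $K=O(R/\eps)$ grid points occur here, and $U_\psi$ is determined by the signs of at most $K^4$ linear forms in these values. An arrangement of $m$ hyperplanes in $\mathbb R^K$ has at most $\sum_{i\le K}2^i\binom mi\le(2m+1)^K$ faces. Hence the family $\mathcal U$ of all sets $U_\psi$ satisfies
\[
\log|\mathcal U|=O(K\log K)=O\big((g/\eps)\log^2n\big).
\]
Assume the conclusion of Lemma~\ref{lem:probe}, and that of Lemma~\ref{lem:critical} for $\mathcal U$ and $t=\gamma$.

Let $T'$ be order-equivalent to $T$. There is a strictly increasing $\psi$ with $d'_{xy}=\psi(d_{xy})$ for all $x\ne y$. By \eqref{eq:four} we always have $\max\{D_1,D_2\}\ge0$, so $U_\psi$ is valid.

Suppose that $T'$ lacks the split of $e$. By Lemmas~\ref{lem:mst} and~\ref{lem:probe}, some probe of $e$ with profile $\pi\in[0,R]^6$ is not displayed by $T'$. By \eqref{eq:four},
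\[
\psi(\pi_1)+\psi(\pi_2)=\max\{\psi(\pi_3)+\psi(\pi_4),\ \psi(\pi_5)+\psi(\pi_6)\}.
\]
The point $\hat\pi=\pi+\gamma s$ lies in $\mathcal B$. It satisfies $\hat\pi_i^->\pi_i$ for $i\le2$ and $\hat\pi_i^+\le\pi_i$ for $i\ge3$, so it violates \eqref{eq:U}. Thus $e$ is $\gamma$-critical for $U_\psi$, and Lemma~\ref{lem:critical} bounds the number of such edges.
\end{proof}

A phylogenetic tree has at most $n-3$ splits. The same bound therefore holds for the number of false splits of $T'$.

\section{Constructing the determined splits}
Theorem~\ref{thm:rigid} does not say how to find the splits. It also does not bound the number of splits that are not determined, since different trees may lack different splits. We deal with both points in subsection~\ref{ssec:algo}. The two preceding subsections provide a rule that certifies quartets, and a lemma that lets us analyze the rule by means of Lemma~\ref{lem:critical}.

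\subsection{Certifying a quartet by comparing it with other quartets}
\begin{definition}\label{def:cert}
In a directed graph with arcs of colors $1$ and $2$, a vertex $Q$ is \emph{certified} if some vertex receives an arc of each color from vertices that are reachable from $Q$. Paths may use both colors, and $Q$ is reachable from itself.
\end{definition}

The \emph{comparison graph} has the quartets as its vertices. Let $Q$ and $Q^*$ have profiles $\pi$ and $\pi^*$ with $\pi_1<\pi_1^*$ and $\pi_2<\pi_2^*$. There is an arc from $Q$ to $Q^*$
\[
\text{of color 1 if }\pi_3>\pi_3^*\text{ and }\pi_4>\pi_4^*,\qquad
\text{of color 2 if }\pi_5>\pi_5^*\text{ and }\pi_6>\pi_6^* .
\]
Both arcs may be present. The graph depends only on the order of the distances. The following inference is similar in spirit to the cancellation conditions of conjoint measurement (Luce and Tukey, 1964).

\begin{lemma}\label{lem:sound}
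A quartet that is certified in the comparison graph is displayed by every order-equivalent tree.
\end{lemma}

\begin{proof}
In an order-equivalent tree, an arc of color $i$ from $Q$ to $Q^*$ implies $D_i(Q^*)<D_i(Q)$. If $Q$ is not displayed, then $D_i(Q^*)<0$ by \eqref{eq:four}, and $Q^*$ is not displayed either. So no quartet that is reachable from such a $Q$ is displayed. If $Q$ were certified, some quartet would have $D_1<0$ and $D_2<0$, contrary to \eqref{eq:four}.
\end{proof}

\subsection{A short description of the certificates}
Listing all rounded profiles would take too many bits for our purpose. We instead enclose them in a set that is specified by a few selected members. This strategy comes from the container method (Kleitman and Winston, 1982; Balogh et al., 2015).

Let $P_1,P_2$ be disjoint copies of $\{0,1\}^b$, and call their elements \emph{lines}. Put $N=2^b$. A \emph{link} is a triple $(\lambda,\mu,j)\in P_1\times P_2\times\{0,\dots,K\}$, and $j$ is its \emph{level}. A link sends an arc of color $i$ to every link of strictly higher level that has the same line in $P_i$. A link $z$ is \emph{certified by} a set $G$ of links if it is certified in the graph induced by $G\cup\{z\}$.

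\begin{lemma}\label{lem:container}
Let $L=16(b+1)^2+1$. There is a family $\mathcal V$ of at most $(N^2(K+1)+1)^{4N(b+1)}$ sets of links such that every set $G$ of links is contained in some $V\in\mathcal V$ with the following property. If $(\lambda,\mu,j+i)\in V$ for all $i=1,\dots,L$, then the link $(\lambda,\mu,j)$ is certified by $G$.
\end{lemma}

\begin{proof}
A \emph{bucket} is a pair consisting of a line and a binary word of length at most $b$. There are fewer than $2^{2b+2}$ buckets. We maintain a set of active buckets. At all times, each pair $(\lambda,\mu)\in P_1\times P_2$ has exactly one active bucket $(\lambda,p)$ with $p$ a prefix of $\mu$, and exactly one active bucket $(\mu,p')$ with $p'$ a prefix of $\lambda$. We call these the two buckets of the pair, and of its links. Initially the $2N$ buckets with the empty word are active. Each bucket $a$ carries a set $\rho(a)$ of buckets, which is $\{a\}$ when $a$ is activated.

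Put $D=8(b+1)$, and perform steps $j=K,K-1,\dots,0$. In step $j$, examine the links of $G$ of level $j$ one by one. \emph{Select} a link if neither of its buckets $a,a'$ has been used in this step and $\rho(a)\cap\rho(a')=\varnothing$. In that case $a$ and $a'$ count as \emph{used}, and both their sets are replaced by $\rho(a)\cup\rho(a')$. At the end of the step, every active bucket $(\nu,p)$ that has been used $D$ times in total is deactivated, and $(\nu,p0)$ and $(\nu,p1)$ are activated.

Two buckets are used together at most once, because their sets intersect afterwards. A bucket whose word has length $b$ has at most $b+1<D$ possible partners. It is never deactivated, so the procedure is well defined.

Let $m$ buckets be activated and $k$ links be selected in total. Each selection raises $\sum_a\log_2|\rho(a)|$ by at least $2$, since $(x+y)^2\ge4xy$. The sum, taken over all buckets ever activated, ends at no more than $m(2b+2)$. Hence $k\le m(b+1)$. At most $2k/D$ buckets are deactivated, so
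\[
m\le2N+4k/D\le2N+m/2 .
\]
It follows that $m\le4N$ and $k\le4N(b+1)$.

Let $V$ consist of all links $(\lambda,\mu,j)$ such that one of their two buckets in step $j$ is used in that step, or the sets of these two buckets intersect at the start of that step. The selection rule gives $G\subseteq V$. Links selected in the same step use disjoint buckets, so the set of selected links determines the state at the start of every step, and hence determines $V$. This proves the bound on the family $\mathcal V$ of all sets $V$ that arise.

Now let $z=(\lambda,\mu,j)$, and suppose that $(\lambda,\mu,j+i)\in V$ for $i=1,\dots,L$. The pair $(\lambda,\mu)$ has at most $2(b+1)$ buckets during the procedure, and each is used at most $D$ times. Since $L>2(b+1)D$, there is a step $j+i$ at the start of which its two buckets $a,a'$ satisfy $\rho(a)\cap\rho(a')\ne\varnothing$.

Regard each selected link as an edge between the two buckets that it used. By induction on the steps, each member of $\rho(a)$ at that moment can be reached from $a$ by a possibly empty walk whose levels are greater than $j$ and strictly increasing. The same holds for $a'$. Choose two such walks, from $a$ and $a'$ to a common bucket $c$, with minimum total length over all $c$. They are not both empty. They do not end with the same link, since that link could be removed from both. Distinct selected links at $c$ have distinct levels.

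Let $z^*$ be the last link of higher level, or the only last link if one walk is empty. Let $z_1$ be the link before $z^*$ on its walk, and let $z_2$ be the last link of the other walk. If either does not exist, take $z$ in its place. Consecutive links of a walk share a line, and its first link shares a line with $z$. Hence $z_1$ and $z_2$ are reachable from $z$. Both have lower level than $z^*$. The link $z_2$ shares with $z^*$ the line of $c$, and $z_1$ shares with $z^*$ the line of its other bucket. So $z^*$ receives arcs of both colors, and $z$ is certified by $G$.
\end{proof}

\subsection{Constructing the splits from the order}\label{ssec:algo}
The algorithm is not given the distributions of the edge lengths, or any of $f,g,\eps,\beta$.

\begin{algo}\label{algo:main}
The input is the order of the pairwise distances on $X$.
\begin{enumerate}
\item Compute an MST $M$, the comparison graph, and the certified quartets.
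\item For each ordered pair $(u,v)$ of distinct taxa:
\begin{enumerate}[(a)]
\item Compute $\alpha=\alpha_{uv}$. Form the directed graph on $X\setminus\{u,v\}$ that has an arc from $x$ to $y$ whenever $(u,\alpha(x),\alpha(y),v)$ is a certified quartet. Sort it topologically.
\item For each nonempty proper prefix $P$ of the sorted list, report the partition with side $P\cup\{u\}$ if every member of $P$ has an arc to every vertex of this graph outside $P$.
\end{enumerate}
\end{enumerate}
\end{algo}

\begin{thm}\label{thm:algo}
Let $T$ be a binary tree with $n$ leaves. For all positive edge lengths, every partition reported by Algorithm~\ref{algo:main} is a determined split of $T$. If the edge lengths are $(f,g,\eps,\beta)$-smooth, then with probability $1-O(1/n)$ the algorithm reports all but
\[
O\Big(\beta n\log^2n+\frac gf\Big(\frac g\eps\Big)^3\log^{14}n\Big)
\]
of the splits of $T$. The implied constants are absolute.
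\end{thm}

\begin{proof}
By Lemma~\ref{lem:sound}, the function $\pos$ from the proof of Lemma~\ref{lem:mst} increases along every arc in step 2(a), so a topological order exists. All tests of a reported partition are certified. By Lemmas~\ref{lem:sound} and~\ref{lem:mst}, the partition is a split of every order-equivalent tree, including $T$. Conversely, a set that has all arcs to its complement is a prefix of every topological order. A split is therefore reported as soon as all its tests with respect to some pair $(u,v)$ are certified.

Put $\gamma=\eps/(1000\log_2^2n)$ and $K=\lfloor(R+\eps)/\gamma\rfloor=O((g/\eps)\log^3n)$. For $\pi\in\mathcal B$ let $c_i=\lfloor\pi_i/\gamma\rfloor$, and define the link $z(\pi)=(\lambda,\mu,j)$ by
\[
j=c_1,\qquad\lambda=(c_2-j,\ c_3+2j,\ c_4+2j),\qquad\mu=(c_2-j,\ c_5+j,\ c_6+3j).
\]
There are $O(K^3)$ possible values of $\lambda$ and of $\mu$. We encode them by $b$ bits, where $N=2^b=O(K^3)$. Since $g/\eps\le n$, we have $b+1\le4\log_2n$, and hence $L\gamma\le\eps/3$.

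This encoding has two properties. First, if $\pi$ and $\pi+i\gamma s$ lie in $\mathcal B$ and $i$ is an integer, then $z(\pi+i\gamma s)=(\lambda,\mu,j+i)$. Second, an arc between the links of two quartets implies an arc of the same color between the quartets. For color $1$, equal $\lambda$ and $j<j^*$ give $c_1<c_1^*$, $c_2<c_2^*$, $c_3>c_3^*$ and $c_4>c_4^*$, and the same strict inequalities then hold for the profiles. Color $2$ is analogous.

For each $V$ in the family $\mathcal V$ of Lemma~\ref{lem:container}, let $U_V$ consist of all points outside $\mathcal B$ and all $\pi\in\mathcal B$ with $z(\pi)\in V$. This family does not depend on the edge lengths, and $\log|\mathcal V|=O(K^3\log^2n)$. With probability $1-O(1/n)$, the conclusion of Lemma~\ref{lem:probe} holds, and that of Lemma~\ref{lem:critical} holds for this family and each $t\in\{\gamma,2\gamma,\dots,L\gamma\}$.

Let $G$ be the set of links of all quartets whose profiles lie in $\mathcal B$, and let $V\supseteq G$ be given by Lemma~\ref{lem:container}. Then $U_V$ is valid. The number of edges that are $t$-critical for $U_V$ for at least one of these $t$ is
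\[
O\big(L(\beta n+JK^3\log^2n)\big),
\]
which is within the stated bound.

Let $e$ be any other internal edge, and let $Q$ be a test of its split with respect to $(u_e,v_e)$. Then $Q$ is a probe with profile $\pi\in[0,R]^6$. For $i=1,\dots,L$, the point $\pi+i\gamma s$ lies in $\mathcal B\cap U_V$, so its link lies in $V$. By the first property and Lemma~\ref{lem:container}, $z(\pi)$ is certified by $G$. Represent each link of $G$ by a quartet that has this link, taking $Q$ for $z(\pi)$. By the second property, $Q$ is certified in the comparison graph. Thus the split of $e$ is reported.
\end{proof}

The reported splits are compatible, since they are all splits of $T$. Like the splits of a vertex-ranked MST, they define a contraction of the phylogenetic tree.

\subsection{Time complexity of Algorithm~\ref{algo:main}}
The comparison graph has $O(n^4)$ vertices and $O(n^8)$ arcs. One graph search decides whether a given quartet is certified, so step 1 takes $O(n^{12})$ time. Step 2 takes $O(n^3)$ time per pair. The total is $O(n^{12})$, and we have not tried to reduce the exponent.

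\section{Complexity of the remaining problems}
Algorithm~\ref{algo:main} does not resolve the polytomies that are left, and it does not produce edge lengths that realize the order. It is therefore compatible with the NP-hardness result of Shah and Farach-Colton (2006).

An algorithm that never reports a false split can report only determined splits. Indeed, if the distances have no ties, an order-equivalent tree that lacks a given split can be perturbed into a binary leaf-labeled tree that has the same order and still lacks it. Under Gaussian perturbation, Theorems~\ref{thm:lower} and~\ref{thm:algo} thus place the optimal exponent of $1/\sigma$ for such algorithms between $2$ and $3$. We do not know its value. We also do not know whether a polynomial time algorithm that is allowed a few false splits can attain the bound of Theorem~\ref{thm:rigid}. Finally, all our results assume that the order is known exactly. Errors caused by finite sequence length are not treated here.

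\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Balogh, J., Morris, R., and Samotij, W. (2015). Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.} 28.
\item Buneman, P. (1971). The recovery of trees from measures of dissimilarity. In \emph{Mathematics in the Archaeological and Historical Sciences}. Edinburgh University Press.
\item Choi, M. J., Tan, V. Y. F., Anandkumar, A., and Willsky, A. S. (2011). Learning latent tree graphical models. \emph{J. Mach. Learn. Res.} 12.
\item Daskalakis, C., Mossel, E., and Roch, S. (2011). Phylogenies without branch bounds: contracting the short, pruning the deep. \emph{SIAM J. Discrete Math.} 25.
\item Drummond, A. J., Ho, S. Y. W., Phillips, M. J., and Rambaut, A. (2006). Relaxed phylogenetics and dating with confidence. \emph{PLoS Biol.} 4.
\item Erd\H{o}s, P. L., Steel, M. A., Sz\'ekely, L. A., and Warnow, T. J. (1999). A few logs suffice to build (almost) all trees (I). \emph{Random Structures Algorithms} 14.
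\item Kalaghatgi, P. and Lengauer, T. (2017). Selecting optimal minimum spanning trees that share a topological correspondence with phylogenetic trees. arXiv:1701.02844.
\item Kannan, S. K. and Warnow, T. J. (1995). Tree reconstruction from partial orders. \emph{SIAM J. Comput.} 24.
\item Kearney, P., Hayward, R., and Meijer, H. (1999). Evolutionary trees and ordinal assertions. \emph{Algorithmica} 25.
\item Kleindessner, M. and von Luxburg, U. (2014). Uniqueness of ordinal embedding. In \emph{Conference on Learning Theory}.
\item Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. \emph{Discrete Math.} 41.
\item Luce, R. D. and Tukey, J. W. (1964). Simultaneous conjoint measurement: a new type of fundamental measurement. \emph{J. Math. Psychol.} 1.
\item Mossel, E. (2007). Distorted metrics on trees and phylogenetic forests. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.} 4.
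\item Mossel, E. and Roch, S. (2013). Identifiability and inference of non-parametric rates-across-sites models on large-scale phylogenies. \emph{J. Math. Biol.} 67.
\item Moulton, V. and Spillner, A. (2019). Order distances and split systems. arXiv:1910.10119.
\item Shah, R. and Farach-Colton, M. (2006). On the complexity of ordinal clustering. \emph{J. Classification} 23.
\item Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51.
\item Steel, M. (2009). A basic limitation on inferring phylogenies by pairwise sequence comparisons. \emph{J. Theor. Biol.} 256.
\end{list}
\end{document}
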